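\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}

\title{\LARGE\bf Newton Extremum Seeking is Stable for Maps\\ that are Unimodal but Not Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method moves uphill where a map is concave. Accordingly, the semiglobal stability results for Newton-based extremum seeking control (NESC) with a Riccati filter assume convexity. McNamee, Krsti\'c, and Nili Ahmadabadi weakened the assumption from strong to strict convexity for twice differentiable scalar maps. We show that the same algorithm needs neither convexity nor differentiability. On a continuous scalar map, it is semiglobally practically stable at every dither amplitude if and only if the map is strictly unimodal. The convergence is exponential on every compact set of initial conditions. For an adaptation gain $k$, the parameter converges at rate at least $k/4$ on all strictly unimodal maps and at least $3k/4$ on the convex ones. Both constants are sharp.

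The averaged Hessian estimate may be negative on most of the line. It only has to be positive in the directions orthogonal to the averaged gradient, because the descent of the parameter then keeps the Riccati filter bounded. This principle holds in any dimension. With suitable demodulation signals, it gives convergence at the assigned rate $k$ on multivariable maps that are smooth increasing functions of a strictly convex function, for small amplitudes in general and for every amplitude on strictly log-concave wells.
\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) minimizes an unknown map $J$ from measurements of its value. A dither is added to the parameter estimate, and the output is demodulated to estimate derivatives of the map. Gradient-based ESC (GESC) converges at a rate proportional to the unknown curvature. Newton-based ESC (NESC) was introduced to remove this dependence \cite{moase,ghaffari}. In the form of \cite{ghaffari}, which is the one studied here, a Riccati filter inverts the Hessian estimate.

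GESC is known not to need convexity. Semiglobal results for nonconvex scalar maps appear in \cite{tan,mimmo}. Williams \cite{williams} treats locally Lipschitz multivariable maps by choosing signals for which the average system is the gradient flow of a smoothed map.

The theory for NESC is more restrictive. The scheme of \cite{moase} guards against small or negative curvature by saturating the Newton step. The analysis in \cite{ghaffari} is local, and the recent variants \cite{karimi,rodrigues} are studied locally or on quadratic maps. The schemes of \cite{labar,todorovski} are semiglobally practically uniformly asymptotically stable (sGPUAS) when the Hessian is invertible everywhere. The treatment of NESC in \cite{mcnamee25} assumes a positive definite Hessian everywhere, and points out that a negative Hessian estimate can drive the Riccati filter to infinity in finite time.

The closest result is that of McNamee, Krsti\'c, and Nili Ahmadabadi \cite[Thm.~1]{source}. For a twice differentiable, strictly convex scalar map with a minimizer, they prove that NESC is sGPUAS and locally practically exponentially stable at any fixed amplitude. Their proof rests on the averaged Hessian estimate being positive everywhere. Without that property, their error coordinates and their Lyapunov function are undefined.

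{\itshape Main Contribution:} This work determines exactly the continuous maps on which the algorithm of \cite{source} is sGPUAS at every amplitude: they are the strictly unimodal maps. It also makes the exponential estimate semiglobal and finds the best rate that is independent of the map, which is new for convex maps as well (Theorem~\ref{thm:scalar}). The argument extends to a class of nonconvex, nonsmooth multivariable maps (Theorem~\ref{thm:multi}).

\section{Perturbations Preserve Unimodality in Gradient ESC}

Let $J:\R\to\R$ be continuous. The scalar GESC is $\dot{\hat\theta}=-k\hat G$, where $\hat G=M(t)y$, $y=J(\hat\theta+S(t))$, and
\begin{equation}\label{eq:SM}
S(t)=a\sin\omega t,\qquad M(t)=\frac2a\sin\omega t .
\end{equation}
We take $a>0$, since a change of sign of $a$ is a time shift. Let $\rho(u)=\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$ and $\rho=0$ elsewhere. The substitution $u=\sin\tau$ shows that the averaged gradient estimate is
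\begin{equation}\label{eq:G}
\bar G(\theta)=\frac1{a\pi}\int_0^{2\pi}\sin\tau\,J(\theta+a\sin\tau)\,d\tau=-\frac1a\int\rho'(u)J(\theta+au)\,du .
\end{equation}
Hence $\bar G=F'$ with $F(\theta)=\int\rho(u)J(\theta+au)\,du$, as noted for instance in \cite{williams}.

The density $\rho$ is log-concave, and convolution with a log-concave density preserves unimodality. This is a theorem of Ibragimov \cite{ibragimov} and an instance of variation diminishing \cite{karlin}. It explains why GESC tolerates nonconvex maps at any amplitude. In Section~\ref{sec:main} we adapt the classical single-crossing argument behind it to control the Hessian estimate too.

\section{Newton ESC and Its Average}

For $\hat\theta\in\R^n$ and gains $k,\omega_l>0$, the NESC of \cite{ghaffari,source} is
\begin{equation}\label{eq:nesc}
\dot{\hat\theta}=-k\hat\Gamma\hat G,\qquad
\dot{\hat\Gamma}=\omega_l\big(\hat\Gamma-\hat\Gamma\hat H\hat\Gamma\big),
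\end{equation}
with $\hat G=M(t)y$ and $\hat H=N(t)y$. The state $x=(\hat\theta,\hat\Gamma)$ lies in $\D=\{(\theta,\Gamma):\Gamma=\Gamma^T\succ0\}$. The average system is
\begin{equation}\label{eq:avg}
\dot{\bar\theta}=-k\bar\Gamma\bar G(\bar\theta),\qquad
\dot{\bar\Gamma}=\omega_l\big(\bar\Gamma-\bar\Gamma\bar H(\bar\theta)\bar\Gamma\big).
\end{equation}
In terms of $P=\bar\Gamma^{-1}$, its second equation reads
\begin{equation}\label{eq:P}
\dot P=\omega_l\big(\bar H(\bar\theta)-P\big).
\end{equation}
If $\bar\theta$ were frozen at a point where $\bar H$ has a negative eigenvalue, $P$ would become singular in finite time. A proof for nonconvex maps must therefore use the motion of $\bar\theta$.

{\itshape Scalar signals.} As in \cite{source}, we use \eqref{eq:SM} and $N(t)=\frac{16}{a^2}(\sin^2\omega t-\frac12)$. Then
\begin{equation}\label{eq:H}
\bar H(\theta)=\frac8{a^2\pi}\int_0^{2\pi}\Big(\sin^2\tau-\frac12\Big)J(\theta+a\sin\tau)\,d\tau=-\frac4{a^2}\int\big(u\rho(u)\big)'J(\theta+au)\,du .
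\end{equation}

{\itshape Multivariable signals.} Let $\tau_i=\nu_i\omega t$ with $\nu_1,\dots,\nu_n$ rationally independent, and put
\[
p_0(\tau)=\tfrac83\cos^4\tau,\qquad p_1(\tau)=8\sin\tau\cos^2\tau,\qquad p_2(\tau)=16\big(\sin^2\tau-\tfrac12\big).
\]
We use $S_i=a\sin\tau_i$ and, for $i\ne j$,
\begin{equation}\label{eq:multi}
M_i=\frac{p_1(\tau_i)}{a}\prod_{l\ne i}p_0(\tau_l),\quad
N_{ii}=\frac{p_2(\tau_i)}{a^2}\prod_{l\ne i}p_0(\tau_l),\quad
N_{ij}=\frac{p_1(\tau_i)p_1(\tau_j)}{a^2}\prod_{l\ne i,j}p_0(\tau_l).
\end{equation}
Let $r(u)=\frac43(1-u^2)\rho(u)$ and $R(u)=\prod_ir(u_i)$. The probability density $R$ has integrable weak derivatives up to order two. Dividing $r$, $-r'$, $r''$ by the density $1/(\pi\sqrt{1-u^2})$ of $u=\sin\tau$ gives $p_0$, $p_1$, $p_2$. By the Kronecker--Weyl theorem, time averages equal averages over independent uniform phases. So, with $F(\theta)=\int R(u)J(\theta+au)\,du$,
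\begin{equation}\label{eq:GHmulti}
\bar G=-\frac1a\int J(\theta+au)\nabla R(u)\,du=\nabla F,\qquad
\bar H=\frac1{a^2}\int J(\theta+au)\nabla^2R(u)\,du=\nabla^2F .
\end{equation}
The signal $M$ follows the matching rule of \cite{williams}. The signal $N$ is its second-order analog, as in Stein-type Hessian estimators \cite{zhu}.

\section{Problem Formulation and Assumptions}

Scalar maps are considered under two assumptions.

\begin{asmp}\label{as:cont}
The map $J:\R\to\R$ is continuous.
\end{asmp}
\begin{asmp}\label{as:uni}
The map $J$ is strictly unimodal: for some $\theta^*$, it is strictly decreasing on $(-\infty,\theta^*]$ and strictly increasing on $[\theta^*,\infty)$.
\end{asmp}

Every map allowed in \cite{source} satisfies both. So do many bounded maps and maps with cusps. Solutions need not be unique under Assumption~\ref{as:cont}, and our statements apply to all of them.

Appendix~\ref{app:stab} defines sGPUAS and the stronger property of semiglobal practical exponential stability (sGPES). Having {\itshape parameter rate} $\sigma$ includes the bound
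\[
|\hat\theta(t)-\theta_*|\le Ce^{-\sigma(t-t_0)}|\hat\theta(t_0)-\theta_*|+\varepsilon
\]
on a compact set of initial conditions. Here $\varepsilon$ can be made arbitrarily small by increasing $\omega$, without changing $C$.

\begin{thm}[The scalar NESC needs only unimodality]\label{thm:scalar}
Let \eqref{eq:nesc}, with the scalar signals, act on a map satisfying Assumption~\ref{as:cont}.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:uni} hold and let $a,k,\omega_l>0$ be arbitrary. Then $\bar G$ has exactly one zero $\theta_*$, which satisfies $|\theta_*-\theta^*|<a$ and $\bar H(\theta_*)>0$. The point $x_*=(\theta_*,1/\bar H(\theta_*))$ is sGPES with parameter rate $k/4$. In particular, it is sGPUAS.
\item[(b)] If $J$ is also convex, then (a) holds with parameter rate $3k/4$. Neither $1/4$ nor $3/4$ can be replaced by a larger constant.
\item[(c)] Conversely, suppose that at each amplitude in a sequence tending to zero, some point of $\D$ is sGPUAS for some gains. Then Assumption~\ref{as:uni} holds.
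\end{enumerate}
\end{thm}

One cannot replace ``semiglobal'' by ``global''. At any fixed $\omega$, finite escape occurs for $J=1+\theta^2$ and large $\hat\Gamma(t_0)$ \cite[Sec.~2.2]{mcnamee25}.

In several variables, we consider a strictly convex function seen through an unknown monotone sensor.

\begin{asmp}\label{as:multi}
The map is $J=h\circ U$, where $U:\R^n\to\R$ is strictly convex with a minimizer $\theta^*$, and $h\in C^2(\R)$ has $h'>0$.
\end{asmp}

The function $U$ need not be differentiable or strongly convex, and $h$ may be concave and bounded.

\begin{thm}[The multivariable NESC on nonconvex maps]\label{thm:multi}
Let \eqref{eq:nesc}, with the signals \eqref{eq:multi}, act on a map satisfying Assumption~\ref{as:multi}. For every compact $\K\subset\D$ there is $a^*>0$ such that the following holds for all $a\in(0,a^*)$ and all $k,\omega_l>0$. The function $F$ has a unique minimizer $\theta_*$, the matrix $\bar H(\theta_*)$ is positive definite, and $x_*=(\theta_*,\bar H(\theta_*)^{-1})$ is practically exponentially stable on $\K$ with parameter rate $k$. Moreover, $\theta_*\to\theta^*$ as $a\to0$.

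For a log-concave well $J=J_\infty-e^{-U}$ with $J_\infty\in\R$, one may take $a^*=\infty$. In that case $x_*$ is sGPES and sGPUAS at every amplitude.
\end{thm}

\section{Motivating Example}\label{sec:example}

Consider $J(\theta)=|\theta|^p$ with $p>0$. For $p<1$, the second derivative is negative wherever it exists. The Newton flow $\dot\theta=-kJ'/J''=k\theta/(1-p)$ then diverges from every nonzero initial point. The dither does not make the Hessian estimate positive everywhere either. Integrating \eqref{eq:H} by parts gives $\bar H(\theta)=\frac4a\int u\rho(u)J'(\theta+au)\,du$. This is negative for all $|\theta|>a$, because $J'$ decreases on $[\theta-a,\theta+a]$. Theorem~\ref{thm:scalar} nevertheless applies. In the concave region $\bar\Gamma$ grows, and this growth carries $\bar\theta$ out of the region before the filter can escape.

The same family shows where the rates come from. For every $p>0$, symmetry gives $\theta_*=0$. The functions $\bar G$ and $\bar H$ are smooth near $0$, since the singularity of $J$ is then separated from those of the kernels. Direct calculation gives
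\[
\bar G'(0)=\frac{4p\,a^{p-2}}{\pi}\int_0^1\frac{u^p\,du}{\sqrt{1-u^2}},\qquad
\bar H(0)=\frac{16p\,a^{p-2}}{\pi}\int_0^1u^p\sqrt{1-u^2}\,du .
\]
The ratio of these two Beta integrals is $p+2$. The local rate of the averaged parameter is therefore
\begin{equation}\label{eq:power}
k\,\frac{\bar G'(0)}{\bar H(0)}=\frac{p+2}{4}\,k .
\end{equation}
It equals $k$ for a quadratic map, equals $3k/4$ for $|\theta|$, and tends to $k/4$ as $p\to0$.

\section{Main Results}\label{sec:main}

\subsection{Averaged Derivative Estimates}

Positivity of $\bar H$ everywhere will be replaced by the weaker condition
\begin{equation}\label{eq:tangent}
v^T\bar H(\theta)v>0\quad\text{whenever } v\ne0\text{ and }v^T\bar G(\theta)=0 .
\end{equation}
For a scalar map, this asks only that $\bar H$ be positive at the zeros of $\bar G$. We first show that unimodality guarantees it.

\begin{prop}\label{prop:sign}
Under Assumptions~\ref{as:cont} and \ref{as:uni}, there is $\theta_*\in(\theta^*-a,\theta^*+a)$ with
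\begin{equation}\label{eq:sign}
\bar G(\theta_*)=0,\qquad \bar H(\theta_*)>0,\qquad(\theta-\theta_*)\bar G(\theta)>0\quad\text{for }\theta\ne\theta_* .
\end{equation}
Moreover, on each bounded interval there is $L>0$ such that
\begin{equation}\label{eq:calm}
|\bar H(\theta)-\bar H(\theta_*)|\le L\big(|\theta-\theta_*|+|\bar G(\theta)|\big).
\end{equation}
\end{prop}
\begin{proof}
Replacing $J$ by $J(a\,\cdot)$ reduces the claim to $a=1$. The map is locally of bounded variation, so \eqref{eq:G} and \eqref{eq:H} can be integrated by parts:
\begin{equation}\label{eq:stieltjes}
\bar G(\theta)=\int\rho(s-\theta)\,dJ(s),\qquad
\bar H(\theta)=4\int(s-\theta)\rho(s-\theta)\,dJ(s).
\end{equation}
The measure $dJ$ gives negative mass to every open interval left of $\theta^*$ and positive mass to every open interval right of it. Thus $\bar G(\theta^*-1)<0<\bar G(\theta^*+1)$, and $\bar G$ has a zero $\theta_*$ in between. Translate so that $\theta_*=0$. Then $|\theta^*|<1$ and $\int\rho\,dJ=0$, whence
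\[
\bar H(0)=4\int(s-\theta^*)\rho(s)\,dJ(s)>0 .
\]

Call a continuous, compactly supported function $w\ge0$ {\itshape admissible} if it vanishes on $(-\infty,-1]$ and $w/\rho$ is nondecreasing on $(-1,1)$. Put $c=w(\theta^*)/\rho(\theta^*)$. Then $w-c\rho$ is nonpositive left of $\theta^*$ and nonnegative right of it. Therefore
\begin{equation}\label{eq:crossing}
dm=(w-c\rho)\,dJ\ \text{ is a nonnegative measure of total mass }\int w\,dJ .
\end{equation}

By reflection, it suffices to treat $\theta>0$. Take $w(s)=\rho(s-\theta)$, and let
\[
q(u)=-\frac{\rho'(u)}{\rho(u)}=\frac{u}{1-u^2},\qquad\text{so that } q'\ge1\text{ on }(-1,1).
\]
The ratio $w/\rho$ vanishes for $s\le\theta-1$. On $(\theta-1,1)$, its logarithmic derivative is $q(s)-q(s-\theta)>0$. So $w$ is admissible. It is also positive on an interval to the right of $1$, where $\rho=0$. Hence \eqref{eq:crossing} gives $\bar G(\theta)>0$.

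For this $w$, the measure $m$ has mass $\bar G(\theta)$ and is supported in $[-1,1+\theta]$. By \eqref{eq:stieltjes} and $\int\rho\,dJ=0$,
\[
\bar H(\theta)=4\int(s-\theta)\,dm(s)+c\,\bar H(0),\qquad c=\frac{\rho(\theta^*-\theta)}{\rho(\theta^*)} .
\]
It follows that $|\bar H(\theta)-\bar H(0)|\le4(1+\theta)\bar G(\theta)+|c-1|\bar H(0)$. Since $\rho$ is bounded and is differentiable at $\theta^*$, the quotient $|c-1|/\theta$ is bounded. This proves \eqref{eq:calm}.
\end{proof}

The rates come from the next result. It says that, wherever $\bar H>0$, the averaged Newton step $\bar G/\bar H$ has length at least $\frac14\min\{|\theta-\theta_*|,a\}$, whatever the map.

\begin{prop}\label{prop:step}
Under Assumptions~\ref{as:cont} and \ref{as:uni},
\begin{equation}\label{eq:step}
\min\{|\theta-\theta_*|,a\}\,\bar H(\theta)\le4|\bar G(\theta)|\qquad\text{for all }\theta\in\R .
\end{equation}
If $J$ is also convex, then $\bar G\in C^1$ and $\bar G'\ge\frac34\bar H$.
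\end{prop}
\begin{proof}
As before, take $a=1$, $\theta_*=0$ and $\theta>0$. Put $b=\max\{1,1/\theta\}$, write $u=s-\theta$, and let $w(s)=(b-u)\rho(u)\ge0$. On $(\theta-1,1)$, the logarithmic derivative of $w/\rho$ is $q(s)-q(u)-1/(b-u)$. So $w$ is admissible provided that
\[
(b-u)\big(q(s)-q(u)\big)\ge1\qquad\text{when }-1<u<s<1 .
\]
If $u\le0$, this follows from $b-u\ge1/\theta$ and $q(s)-q(u)\ge\theta$. If $u>0$, then both $u$ and $\theta$ are smaller than $s$. Hence $\theta(b-u)\ge1-\theta u\ge1-s^2$, and
\[
(b-u)\big(q(s)-q(u)\big)=\frac{\theta(b-u)}{1-s^2}\cdot\frac{1+su}{1-u^2}\ge1 .
\]
Now \eqref{eq:stieltjes} and \eqref{eq:crossing} give $b\bar G(\theta)-\frac14\bar H(\theta)=\int w\,dJ\ge0$, which is \eqref{eq:step}.

If $J$ is convex, its right derivative $J'$ is nondecreasing and locally bounded. Since $\rho'$ is integrable, $\bar G$ has the continuous derivative $-\int\rho'(u)J'(\theta+u)\,du$. The identity $(u^2\rho)'=\rho'+3u\rho$ then gives, for every $\theta$,
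\[
\bar G'(\theta)-\tfrac34\bar H(\theta)=-\int\big(u^2\rho(u)\big)'J'(\theta+u)\,du=\int u^2\rho(u)\,dJ'(\theta+u)\ge0 .
\]
\end{proof}

In several variables, convolution does not preserve unimodality, but it does preserve log-concavity \cite{prekopa}. We use the variance inequality that Brascamp and Lieb \cite{bl} related to this fact, and we exclude its equality case. Log-concavity is needed only on the region that the dither visits.

\begin{prop}\label{prop:logconcave}
Use the signals \eqref{eq:multi} and fix $\theta$. Suppose that $J=J_0-e^{-V}$ on the cube $\theta+2a[-1,1]^n$, with $J_0$ constant and $V$ strictly convex. Then \eqref{eq:tangent} holds at $\theta$.
\end{prop}
\begin{proof}
Normalize to $\theta=0$ and $a=1$. On $O=(-1,1)^n$, write $R=e^{-W}$. Then $\nabla^2W$ is diagonal with entries $3(1+u_i^2)/(1-u_i^2)^2$. Let $Z=\int_Oe^{-V-W}$, and let $\E$ denote expectation for the density $e^{-V-W}/Z$. Define the quadratic form
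\[
Q(f)=\E\big[\nabla f^T(\nabla^2W)^{-1}\nabla f\big]-\operatorname{Var}f .
\]
Let $v\ne0$ satisfy $v^T\bar G=0$, and put $g=\partial_vW$. Both $g^2$ and $v^T\nabla^2Wv$ are bounded by a multiple of $\sum_i(1-u_i^2)^{-2}$, so they have finite expectation. We have
\[
\partial_vR=-gR,\qquad\partial_v^2R=(g^2-v^T\nabla^2Wv)R,\qquad\nabla g=\nabla^2Wv .
\]
The constant $J_0$ does not contribute to \eqref{eq:GHmulti}. Hence $0=v^T\bar G=-Z\,\E g$, and
\[
v^T\bar Hv=Z\,\E\big[v^T\nabla^2Wv-g^2\big]=Z\,Q(g).
\]

We claim that $Q(g+f)\ge0$ for all $f\in C_c^\infty(O)$. If $V$ is smooth, Lemma~\ref{lem:bl} and $(\nabla^2V+\nabla^2W)^{-1}\preceq(\nabla^2W)^{-1}$ give $Q\ge0$ on $C_c^\infty(O)$. The same holds for general $V$, whose mollifications are convex and converge uniformly on $O$. Next, take a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and set $\chi_\delta=\prod_i\chi((1-u_i^2)/\delta)$. The functions $\nabla\chi_\delta^T(\nabla^2W)^{-1}\nabla\chi_\delta$ are uniformly bounded and tend to zero pointwise as $\delta\to0$. By dominated convergence, $Q(\chi_\delta g+f)\to Q(g+f)$. This proves the claim.

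In particular, $Q(g)\ge0$. Suppose that $Q(g)=0$. Then the term of $Q(g+tf)$ that is linear in $t$ must vanish. Using $\E g=0$ and integrating by parts, we get
\[
0=\E[\partial_vf]-\E[gf]=\E[f\,\partial_vV]\qquad\text{for all }f\in C_c^\infty(O).
\]
The Lipschitz function $V$ is then constant along segments of $O$ parallel to $v$. This contradicts strict convexity, so $Q(g)>0$.
\end{proof}

\subsection{Boundedness of the Riccati Filter}

We now show that \eqref{eq:tangent} rules out escape of the averaged filter. The growth of $\bar\Gamma$ caused by negative curvature is controlled by the decrease of $F$.

\begin{prop}\label{prop:riccati}
Let $\bar G=\nabla F$ and $\bar H$ be continuous, and let \eqref{eq:tangent} hold on a compact set $\Omega\subset\R^n$. For every compact $\K\subset\D$ there are $\gamma_1,\gamma_2>0$ such that every solution of \eqref{eq:avg} from $\K$ satisfies $\gamma_1I\preceq\bar\Gamma\preceq\gamma_2I$ for as long as $\bar\theta$ remains in $\Omega$.
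\end{prop}
\begin{proof}
By Lemma~\ref{lem:finsler}, there are $c,\mu>0$ with $\bar H+c\,\bar G\bar G^T\succeq\mu I$ on $\Omega$. Decrease $\mu$ and choose $L$ so that $\mu I\preceq P(0)\preceq LI$ on $\K$ and $\bar H\preceq LI$ on $\Omega$. Then \eqref{eq:P} gives $P\preceq LI$.

For the lower bound, note that
\begin{equation}\label{eq:descent}
\frac{d}{dt}F(\bar\theta)=-k\,\bar G^T\bar\Gamma\bar G\le0,
\end{equation}
and define
\[
E(t)=\exp\Big(\frac{c\,\omega_l}{k}\big[F(\bar\theta(0))-F(\bar\theta(t))\big]\Big)\ge1 .
\]
The Cauchy--Schwarz inequality gives $\bar G\bar G^T\preceq(\bar G^T\bar\Gamma\bar G)P$. Therefore
\[
\frac d{dt}(EP)=\omega_lE\big(\bar H+c(\bar G^T\bar\Gamma\bar G)P-P\big)\succeq\omega_l(\mu I-EP).
\]
It follows that $EP\succeq\mu I$. We may take $\gamma_1=1/L$ and $\gamma_2=\mu^{-1}\exp\big(\frac{c\,\omega_l}{k}(\max_\Omega F-\min_\Omega F)\big)$.
\end{proof}

\subsection{NESC Practical Stability}

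Write $z=\bar\theta-\theta_*$, $\Gamma_*=\bar H(\theta_*)^{-1}$ and $\tilde P=P-\bar H(\theta_*)$. Under the bounds of Prop.~\ref{prop:riccati}, each of $|\tilde P|$ and $|\bar\Gamma-\Gamma_*|$ is at most a constant multiple of the other. Constants $C$ may depend on $J$, $a$, the gains and $\K$, but not on the solution.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
{\itshape Part (a).} The claims about $\theta_*$ are in Prop.~\ref{prop:sign}. Let $\K\subset\D$ be any compact neighborhood of $x_*$, and consider average solutions from $\K$. By \eqref{eq:sign}, $|z|$ is nonincreasing. So $\bar\theta$ stays in a fixed compact interval, on which \eqref{eq:tangent} holds. By Prop.~\ref{prop:riccati}, the solutions stay in a compact subset of $\D$ and exist for all $t\ge0$.

Let $\Psi(s)=s$ for $0\le s\le a$ and $\Psi(s)=ae^{s/a-1}$ for $s\ge a$. Then $\Psi'/\Psi=1/\min\{s,a\}$. While $z\ne0$, \eqref{eq:step} and \eqref{eq:avg} give
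\[
\frac d{dt}\ln\Psi(|z|)=-\frac{k\bar\Gamma|\bar G|}{\min\{|z|,a\}}\le-\frac k4\bar\Gamma\bar H=-\frac k4+\frac{k}{4\omega_l}\frac d{dt}\ln\bar\Gamma .
\]
If $z$ reaches zero, it stays there. We obtain the global inequality
\begin{equation}\label{eq:universal}
\Psi(|z(t)|)\le\Big(\frac{\bar\Gamma(t)}{\bar\Gamma(0)}\Big)^{k/(4\omega_l)}e^{-kt/4}\,\Psi(|z(0)|),
\end{equation}
whose constants do not involve the map. On bounded sets, $s\le\Psi(s)\le Cs$. Hence, with $\sigma=k/4$,
\begin{equation}\label{eq:zrate}
|z(t)|\le Ce^{-\sigma t}|z(0)| .
\end{equation}

For the filter state, \eqref{eq:P} and \eqref{eq:calm} give, for almost every $t$,
\[
\frac d{dt}|\tilde P|\le-\omega_l|\tilde P|+\omega_lL\big(|z|+|\bar G|\big),\qquad\frac d{dt}|z|\le-k\gamma_1|\bar G| .
\]
Let $\beta=\omega_lL/(k\gamma_1)$ and $Y=|\tilde P|+\beta|z|$. The terms in $|\bar G|$ cancel, leaving $\dot Y\le-\omega_lY+\omega_l(L+\beta)|z|$. Together with \eqref{eq:zrate}, this shows that $\bar x=(\bar\theta,\bar\Gamma)$ satisfies
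\begin{equation}\label{eq:xrate}
|\bar x(t)-x_*|\le C_\lambda e^{-\lambda t}|\bar x(0)-x_*|\qquad\text{for every }0<\lambda<\min\{\sigma,\omega_l\}.
\end{equation}
Lemma~\ref{lem:transfer} carries \eqref{eq:zrate} and \eqref{eq:xrate} over to \eqref{eq:nesc}.

{\itshape Part (b).} For convex $J$, Prop.~\ref{prop:step} gives $\frac d{dt}\ln|\bar G|=-k\bar\Gamma\bar G'\le-\frac{3k}4\bar\Gamma\bar H$ while $z\ne0$. Integrating as above,
\[
|\bar G(\bar\theta(t))|\le\Big(\frac{\bar\Gamma(t)}{\bar\Gamma(0)}\Big)^{3k/(4\omega_l)}e^{-3kt/4}\,|\bar G(\bar\theta(0))| .
\]
The $C^1$ function $\bar G$ vanishes only at $\theta_*$, and $\bar G'(\theta_*)\ge\frac34\bar H(\theta_*)>0$. So $|\bar G|$ and $|z|$ are comparable on bounded intervals. Thus \eqref{eq:zrate} holds with $\sigma=3k/4$, and the rest of (a) is unchanged.

For sharpness, take $J=|\theta|^p$ and start at $(\theta_0,\Gamma_*)$ with $\theta_0\ne0$ small. The average solution stays where \eqref{eq:avg} is smooth. It is therefore unique, and $z$ never vanishes. By (a) and \eqref{eq:power}, $\frac d{dt}\ln|z|\to-(p+2)k/4$. If \eqref{eq:nesc} has parameter rate $\sigma$, then Lemma~\ref{lem:limit}, with $\omega\to\infty$ and then $\varepsilon\to0$, gives \eqref{eq:zrate} for this solution. So $\sigma\le(p+2)k/4$. Take $p=1$ in the convex case and $p\to0$ in the general case.

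{\itshape Part (c).} We first show that $F$ is quasiconvex at each amplitude of the sequence. If it is not, the mean value theorem gives $\theta_1<\theta_2$ with $\bar G(\theta_1)>0>\bar G(\theta_2)$. Choose $0<\eta<(\theta_2-\theta_1)/3$ with $\bar G(\theta_1+\eta)>0>\bar G(\theta_2-\eta)$. By Definition~\ref{def:sgpuas}, for all large $\omega$, solutions from $(\theta_1,1)$ and $(\theta_2,1)$ stay in a fixed compact $\W\subset\D$ and eventually come within $\eta$ of each other. So either the first reaches $\hat\theta=\theta_1+\eta$ or the second reaches $\hat\theta=\theta_2-\eta$. By symmetry, assume the former for a sequence $\omega\to\infty$.

Speeds in $\W$ are bounded independently of $\omega$. The first arrival at $\theta_1+\eta$ therefore takes at least a fixed time $T>0$. Apply Lemma~\ref{lem:limit} to the last $T$ units of time before that arrival. It gives an average solution with $\bar\theta(t)\le\bar\theta(T)=\theta_1+\eta$ on $[0,T]$. But $\dot{\bar\theta}(T)<0$, which is a contradiction.

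Since $F\to J$ pointwise as $a\to0$, the map $J$ is quasiconvex. Being continuous, it is either monotone, or nonincreasing up to some point and nondecreasing after it \cite[Sec.~3.4.2]{boyd}.

It remains to exclude flat pieces and monotone maps. By boundedness and Lemma~\ref{lem:limit}, each initial point has a compact $\W\subset\D$ in which average solutions from that point can remain for arbitrarily long times. Suppose $J$ were constant on an interval with midpoint $\theta_0$. For small $a$ we would have $\bar G=\bar H=0$ near $\theta_0$. The only average solution from $(\theta_0,1)$ would be $(\theta_0,e^{\omega_lt})$, which leaves $\W$. Suppose instead that $J$ were strictly monotone. Then $\bar G$ would have no zero, by \eqref{eq:stieltjes}, and every average solution would leave $\W$ within a fixed time. Hence Assumption~\ref{as:uni} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
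{\itshape Confinement.} Fix $a_0>0$ and consider $a\le a_0$. Choose $\ell$ larger than the maximum of $U(\theta+a_0u)$ over $(\theta,\Gamma)\in\K$ and $u\in[-1,1]^n$. Then $F(\theta)<h(\ell)$ for $(\theta,\Gamma)\in\K$. A convex function with a unique minimizer is radially unbounded. So there is a closed ball $\Omega\ni\theta^*$, independent of $a$, such that $F>h(\ell)$ outside its interior. Thus $F$ attains its global minimum at an interior point $\theta_*$ of $\Omega$. By \eqref{eq:descent}, average solutions with $F(\bar\theta(0))\le h(\ell)$ keep $\bar\theta$ in $\Omega$.

{\itshape Choice of amplitude.} Pick $c>0$ with $h''\ge-c\,(h')^2$ on the range of $U$ over $\Omega+2a_0[-1,1]^n$. By uniform continuity, there is $a^*\in(0,a_0]$ such that, for $a<a^*$, the oscillation of $J$ is less than $1/c$ on each cube $\theta+2a[-1,1]^n$ with $\theta\in\Omega$. On such a cube, let $J_0=\min J+1/c$, so that $0<J_0-J\le1/c$. On the range of $U$ over the cube, the function $\psi=-\ln(J_0-h)$ satisfies
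\[
\psi'=\frac{h'}{J_0-h}>0,\qquad\psi''=\frac1{J_0-h}\Big(h''+\frac{(h')^2}{J_0-h}\Big)\ge0 .
\]
So $V=\psi\circ U$ is strictly convex on the cube, and Prop.~\ref{prop:logconcave} gives \eqref{eq:tangent} on $\Omega$. For $J=J_\infty-e^{-U}$, that proposition applies with $V=U$ at every amplitude, and $a_0$ is arbitrary.

{\itshape Equilibrium.} By \eqref{eq:tangent}, $\bar H(\theta_*)\succ0$. Also by \eqref{eq:tangent}, the restriction of $F$ to a segment in $\Omega$ has positive second derivative at each of its critical points. Two such points would have a local maximum between them, which is impossible. Hence $\theta_*$ is the only critical point of $F$ in $\Omega$, and the only minimizer. Since $F\to J$ uniformly on $\Omega$ as $a\to0$, we have $\theta_*\to\theta^*$.

{\itshape Convergence.} Add to $\K$ a small closed ball around $x_*$ on which $F<h(\ell)$. By Prop.~\ref{prop:riccati}, average solutions from $\K$ stay in a compact subset of $\D$. The critical point is unique and nondegenerate, so both $F-F(\theta_*)$ and $|\bar G|^2$ are comparable to $|z|^2$ on $\Omega$. Then \eqref{eq:descent} and $\bar\Gamma\succeq\gamma_1I$ give \eqref{eq:zrate} for some $\sigma>0$. The map $J$ is locally Lipschitz, so $\bar H$ is Lipschitz on $\Omega$ by \eqref{eq:GHmulti}. Hence \eqref{eq:P} gives \eqref{eq:xrate}.

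To improve the rate, use $\bar H=\nabla^2F$ to write $\bar\Gamma\bar G=z+O(|\bar x-x_*|\,|z|)$. For some $\lambda>0$, this gives
\[
\frac d{dt}|z|^2\le\big(-2k+Ce^{-\lambda t}\big)|z|^2 .
\]
So \eqref{eq:zrate}, and then \eqref{eq:xrate}, hold with $\sigma=k$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

{\itshape Remark:} For $n\ge2$, the restriction on the amplitude in Theorem~\ref{thm:multi} cannot be dropped in general. Let $a=1$, let $B$ be the closed ball of radius $\delta$ at the origin, and let $A$ be the convex hull of $B$ and $De_1+[-1,1]^n$. Put $f=\mathbf 1_B/(R(0)\operatorname{vol}B)+\mathbf 1_A$. For small $\delta$ and large $D$, the compactly supported function $R*f$ exceeds $3/4$ at $0$ and at $De_1$. It is below $1/4$ on the hyperplane $\theta_1=2$, where $A$ is thin.

The strictly convex functions $U_j=|\theta|^2+j\operatorname{dist}(\theta,A)$ have $B$ as one sublevel set, while another decreases to $A$ as $j\to\infty$. So $-f$ is an $L^1_{\rm loc}$ limit of maps $h\circ U_j$ satisfying Assumption~\ref{as:multi}. For a close enough approximation, $F$ has a local minimum on each side of the hyperplane. Then $\bar G$ has two zeros, and $\bar\theta$ is stationary at both. By Lemma~\ref{lem:limit}, the conclusion of the theorem fails for any $\K$ containing initial states at both.

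\section{Conclusions}

The scalar NESC with a Riccati filter is sGPUAS at every amplitude on exactly those continuous maps that are strictly unimodal. Its parameter converges exponentially, up to an arbitrarily small residual, at a rate of at least $k/4$, or $3k/4$ on convex maps. The Hessian estimate has to be positive only at the equilibrium, and the sinusoidal dither ensures that it is. In several variables, positivity is needed only along the level sets of the smoothed map.

The multivariable result is a sufficient condition and not a characterization. The threshold $\omega^*$ has not been estimated. It depends on the peak of the filter state, for which our bound grows exponentially with $\omega_l/k$.

\appendices
\section{Practical Stability}\label{app:stab}

The amplitude and the gains are fixed here, and $\omega^{-1}$ is the only small parameter.

\begin{defn}[\cite{labar,source}]\label{def:sgpuas}
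A point $x_*\in\D$ is sGPUAS if, for every neighborhood $\mathcal B$ of $x_*$ and every compact $\K\subset\D$, there are a neighborhood $\mathcal Q$ of $x_*$, a compact $\W\subset\D$, and $\omega^*$ with the following property. For each $\omega>\omega^*$ there is $T$ such that, for all $t_0$ and all solutions of \eqref{eq:nesc}:
\begin{enumerate}
\item $x(t_0)\in\K$ implies $x(t)\in\W$ for $t\ge t_0$;
\item $x(t_0)\in\mathcal Q$ implies $x(t)\in\mathcal B$ for $t\ge t_0$;
\item $x(t_0)\in\K$ implies $x(t)\in\mathcal B$ for $t\ge t_0+T$.
\end{enumerate}
\end{defn}

When $n=1$ and $\bar H>0$ everywhere, the error variables $(\hat\theta-\theta_*,\ln(\hat\Gamma\bar H(\hat\theta)))$ of \cite{source} map $\D$ homeomorphically onto $\R^2$. Definition~\ref{def:sgpuas} is then the property proved there.

\begin{defn}\label{def:pes}
A point $x_*=(\theta_*,\Gamma_*)$ is practically exponentially stable on a compact $\K\subset\D$ with parameter rate $\sigma>0$ if, for each $\lambda\in(0,\min\{\sigma,\omega_l\})$, there are $C$ and a compact $\W\subset\D$ with the following property. For every $\varepsilon>0$ there is $\omega^*$ such that, for all $\omega>\omega^*$ and all $t_0$, every solution with $x(t_0)\in\K$ remains in $\W$ for all $t\ge t_0$ and satisfies
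\begin{align*}
|\hat\theta(t)-\theta_*|&\le Ce^{-\sigma(t-t_0)}|\hat\theta(t_0)-\theta_*|+\varepsilon,\\
|x(t)-x_*|&\le Ce^{-\lambda(t-t_0)}|x(t_0)-x_*|+\varepsilon .
\end{align*}
The point is sGPES if this holds for every compact $\K\subset\D$.
\end{defn}

An sGPES point is sGPUAS, with $T$ independent of $\omega$. It is also practically exponentially stable in the local sense of \cite{source}.

The next two lemmas are standard averaging arguments in the spirit of \cite{teel}. We include proofs because our vector fields may be merely continuous.

\begin{lem}\label{lem:limit}
Let $J$ be continuous. Let $x_j$ solve \eqref{eq:nesc} on $[t_j,t_j+T_j]$ with $\omega_j\to\infty$ and $T_j\to T<\infty$, and let all $x_j$ take values in one compact $\W\subset\D$. Extend each $x_j$ by its final value. Then a subsequence of $x_j(t_j+\cdot)$ converges uniformly, and the limit solves \eqref{eq:avg} on $[0,T]$.
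\end{lem}
\begin{proof}
Write \eqref{eq:nesc} as $\dot x=f(\omega t,x)$. On $\R\times\W$, the field $f$ is bounded and uniformly continuous. The Arzel\`a--Ascoli theorem gives a uniform limit $\bar x$ of a subsequence. In the integral equation for $x_j$, replace the state argument of $f$ by a step function uniformly close to $\bar x$. For large $j$, this changes the integral by an arbitrarily small amount. On each step, the integral of $f$ converges to that of its average. This holds for any $t_j$, because time averages of a continuous quasi-periodic function converge uniformly in the starting time. Hence $\bar x$ satisfies the integral form of \eqref{eq:avg}.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $\K\subset\D$ be a compact neighborhood of $x_*$. Suppose that all average solutions from $\K$ remain in a compact $\K'\subset\D$ and satisfy \eqref{eq:zrate} and \eqref{eq:xrate}. Then $x_*$ is practically exponentially stable on $\K$ with parameter rate $\sigma$.
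\end{lem}
\begin{proof}
Let $\W\subset\D$ be compact with $\K'$ in its interior, and fix $T,\delta>0$. We claim that, for large $\omega$, every solution from $\K$ stays in $\W$ on $[t_0,t_0+T]$ and stays within $\delta$ of some average solution from $\K$. Otherwise, take counterexamples with $\omega_j\to\infty$. Stop each after time $T$ or on first reaching $\partial\W$. By Lemma~\ref{lem:limit}, a subsequence converges uniformly to an average solution from $\K$, which lies in $\K'$. Its late terms therefore do not reach $\partial\W$ and are within $\delta$ of the limit. This is a contradiction.

Fix $\lambda$, and let $C$ serve in both \eqref{eq:zrate} and \eqref{eq:xrate}. Given $\varepsilon$, choose $\delta$ so that $(3C+1)\delta\le\varepsilon$ and the closed ball of radius $2\delta$ about $x_*$ lies in $\K$. Choose $T$ so that all average solutions from $\K$ are within $\delta$ of $x_*$ at time $T$. By the claim, the required estimates hold on $[t_0,t_0+T]$ with error at most $(C+1)\delta$. By induction, $|x(t_0+jT)-x_*|\le2\delta$ for all $j\ge1$. Applying the claim on each later interval gives $x(t)\in\W$ and $|x(t)-x_*|\le(3C+1)\delta\le\varepsilon$ for all $t\ge t_0+T$.
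\end{proof}

\section{Convexity Lemmas}

The first lemma is Finsler's lemma \cite{finsler}, made uniform over a compact set.

\begin{lem}\label{lem:finsler}
If $\bar G$ and $\bar H$ are continuous and satisfy \eqref{eq:tangent} on a compact set $\Omega$, then $\bar H+c\,\bar G\bar G^T\succeq\mu I$ on $\Omega$ for some $c,\mu>0$.
\end{lem}
\begin{proof}
Otherwise there are $\theta_j\in\Omega$ and unit vectors $v_j$ with $v_j^T\bar H(\theta_j)v_j+j\,(v_j^T\bar G(\theta_j))^2<1/j$. A limit point $(\theta,v)$ has $v^T\bar G(\theta)=0$ and $v^T\bar H(\theta)v\le0$, contrary to \eqref{eq:tangent}.
\end{proof}

The second is the Brascamp--Lieb inequality \cite[Thm.~4.1]{bl}, in the form for convex domains given in \cite{bobkov}.

\begin{lem}\label{lem:bl}
Let $O\subset\R^n$ be open and convex. Let $e^{-\Phi}$ be a probability density on $O$ with $\Phi\in C^2(O)$ and $\nabla^2\Phi\succ0$. Then, for this density and every $f\in C_c^\infty(O)$,
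\[
\operatorname{Var}f\le\E\big[\nabla f^T(\nabla^2\Phi)^{-1}\nabla f\big].
\]
\end{lem}

\end{document}
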